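# The Cost of Primal Feasibility in Cluster Relaxations of MAP Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual solvers for the MAP labeling problem return pseudomarginals that are only approximately consistent, and these must be repaired before a duality gap can be evaluated. For the pairwise relaxation, one transportation problem per edge does this at a cost proportional to the inconsistency, whatever the number of labels and the degree. We ask what repair costs once the relaxation is tightened by clusters of $r$ nodes. For fixed $r$, with $k$ labels and at most $D$ clusters per node, we show that the inconsistency is amplified in the worst case by a factor $\Theta(\min\{D,k^{r-2}\})$. Two explicit algorithms attain this bound. It is tight for the full Sherali–Adams relaxation on $N$ nodes and for $r$-party non-signaling boxes with $N$ inputs, where it reads $\Theta(\min\{N^{r-1},k^{r-2}\})$. For unbounded $N$ the factor is $k^{r-2}$ up to a polynomial in $r$, for every $k\ge2$.

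## 1. Introduction

**Problem.** Let $\mathcal V$ be a finite set of nodes with label set $[k]=\{1,\dots,k\}$, $k\ge2$. Let $\mathcal C$ be a family of *clusters*: sets of at most $r$ nodes, $r\ge2$, none of which contains another. All subsets of clusters are called *faces* and form the family $\mathcal K$. The *overlap* $D$ is the largest number of clusters that share a node. For a vector $f$ on $[k]^C$, we denote its marginal on $S\subseteq C$ by $f|_S$.

An *estimate* $\nu$ assigns a probability vector $\nu_S$ on $[k]^S$ to each face. Its *residuals* are

$$\delta_{C,S}=\big\|\nu_C|_S-\nu_S\big\|_1\quad(S\subsetneq C\in\mathcal C),\qquad \delta(\nu)=\max_{C,S}\delta_{C,S}.\tag{1}$$

The estimates with $\delta=0$ form the *local polytope* $\mathcal L$. The cluster relaxation [15, 16] of the energy $\sum_C\theta_C(x_C)$ is

$$P^*=\min_{\mu\in\mathcal L}P(\mu),\qquad P(\mu)=\sum_{C\in\mathcal C}\langle\theta_C,\mu_C\rangle.\tag{2}$$

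We define the *repair constant* $H(\mathcal C,k)$ as the least $H\ge0$ such that every estimate $\nu$ admits $\mu\in\mathcal L$ with

$$\operatorname{dist}(\nu,\mu):=\max_{C\in\mathcal C}\|\nu_C-\mu_C\|_1\le H\,\delta(\nu).\tag{3}$$

It is finite by Hoffman's theorem [5]. Our question is how large it can be.

**Background and Motivation.** Savchynskyy, Schmidt, Kappes and Schnörr [14] equipped Nesterov's smoothing scheme [11] with a stopping criterion based on the duality gap. They fix the node estimates and solve a transportation problem on each edge. This works because any two node marginals have a coupling. Moreover, for $r=2$, coupling each marginal of an edge maximally with the corresponding node estimate gives $H\le2$.

The extension to tighter relaxations is described as straightforward in [13, Remark 3.1.3]. However, three consistent edge marginals of a triangle need not have a joint distribution, so the shared marginals can no longer be fixed independently. The error bounds of [13] involve the distance to $\mathcal L$, whereas a solver observes only residuals. The repair constant links the two.

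The usual remedy is to correct the marginals linearly and then mix with the uniform distribution, as in [10]. Raghavendra and Steurer [12] obtain in this way $H\le\operatorname{poly}(k)\,k^r$ for the Sherali–Adams hierarchy. Chiesa, Manohar and Shinkar [3] give $O(4^r)$ for two labels.

The same polytopes describe non-signaling strategies. There, label-independent repair is known for two parties [7, 8], and Ito [8] notes that it does not seem to extend to three. The conversion of Lancien and Winter [9] has a game-dependent constant. That of Holden and Kalai [6] is label-independent but guarantees only value $2^{-O(r^2)}$, so it does not provide a nearby point. We know of no earlier lower bound on $H$ that grows with the number of labels.

**Contribution.**

(i) We give a local algorithm showing $H\le r3^rD$, independently of the number of labels and nodes.

(ii) We give a second algorithm showing $H\le r^4k^{r-2}$, independently of the overlap. This improves the bounds of [12] and, for large $r$, of [3].

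(iii) We prove that the smaller of the two bounds is optimal for every fixed $r$, over the whole range of $D$ and $k$. We also show that (ii) is optimal up to a polynomial in $r$ for every $k$.

All proofs are given in Section 6.

## 2. Description of the Algorithms

**Signed Correction.** Both algorithms first enforce the marginalization equations without regard to signs. This step uses the Hoeffding decomposition [4] and is essentially the Fourier correction of [12].

Let $\mathbf u_S$ be the uniform distribution on $[k]^S$. Let $Q_S=\bigotimes_{v\in S}(I-J/k)$, where $J$ is the all-ones $k\times k$ matrix. Given an estimate $\nu$ and arbitrary vectors $f_C$ on $[k]^C$, put

$$\sigma_C=f_C+\sum_{S\subsetneq C}Q_S\big(\nu_S-f_C|_S\big)\otimes\mathbf u_{C\setminus S}.\tag{4}$$

**Lemma 1.** *Each $\sigma_C$ has total mass one, and $\sigma_C|_S=\sigma_{C'}|_S$ whenever $S\subseteq C\cap C'$.*

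It remains to remove the negative entries. The output on a smaller face is always the marginal of the output on a cluster containing it.

**Local Repair.** Mixing with a global distribution would change every cluster. We instead overwrite the labels of a single cluster, with small probability, by a sample from its own negative part. This acts on all other clusters as a stochastic matrix, so it cannot increase their negative mass.

**Algorithm 1.**

1. Compute (4) with $f_C=\nu_C$.
2. Visit each cluster $C$ once, in any order. Let $h\ge0$ be the negative part of the current $\sigma_C$. For every cluster $C'$ meeting $C$, including $C$ itself, set

$$\sigma_{C'}\leftarrow\frac{\sigma_{C'}+h|_{C\cap C'}\otimes\sigma_{C'}|_{C'\setminus C}}{1+\|h\|_1}.\tag{5}$$

**Theorem 1.** *Let $\epsilon_C=\sum_{S\subsetneq C}2^{|S|}\delta_{C,S}$. Algorithm 1 returns $\mu\in\mathcal L$ with*

$$\|\mu_C-\nu_C\|_1\le\epsilon_C+\sum_{C':\,C'\cap C\ne\emptyset}\epsilon_{C'}.\tag{6}$$

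*In particular, $H(\mathcal C,k)\le r3^rD$.*

**Repair by Trimming and Mixing.** Call $F\subset C$ a *facet* of $C$ if $|C\setminus F|=1$. In the entrywise bound on (4), the facet terms have order $\delta/k$ and all other terms have order at most $\delta/k^2$. We cancel the facet terms by a nonnegative choice of $f_C$. The trimming step is borrowed from the rounding of transport plans [1].

**Algorithm 2.** Let $F$ range over the facets of $C$.

1. On the support of $\nu_C$ set
$$\bar\nu_C(x)=\nu_C(x)\min\Big\{1,\ \min_F\frac{\nu_F(x_F)}{\nu_C|_F(x_F)}\Big\},$$
and set $\bar\nu_C=0$ elsewhere.
2. Compute (4) with $f_C=\bar\nu_C+\sum_F(\nu_F-\bar\nu_C|_F)\otimes\mathbf u_{C\setminus F}$.
3. With $\eta=r^2\binom r2k^{r-2}\delta(\nu)$, return $\mu_C=(\sigma_C+\eta\mathbf u_C)/(1+\eta)$.

**Theorem 2.** *Algorithm 2 returns $\mu\in\mathcal L$ with $\operatorname{dist}(\nu,\mu)\le r^4k^{r-2}\delta(\nu)$.*

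For fixed $r$, the two algorithms take $O(Dk^r)$ and $O(k^r)$ arithmetic operations per cluster, respectively. After either one, the shared marginals can be fixed and each cluster reoptimized separately, as in [14]. These small linear programs are now feasible, and solving them can only lower the energy.

## 3. Stopping Criterion

Relaxing the marginalization constraints gives the dual objective

$$U(\lambda)=\min_\nu\Big\{P(\nu)+\sum_{C,\,S\subsetneq C}\big\langle\lambda_{C,S},\nu_C|_S-\nu_S\big\rangle\Big\}\le P^*,\tag{7}$$

where the minimum runs over all estimates and splits over the faces. Write $\|\theta\|=\sum_C\|\theta_C\|_\infty$ and $\|\lambda\|=\sum_{C,S}\|\lambda_{C,S}\|_\infty$. The standard exact penalty argument gives two further meanings to the repair constant.

**Lemma 2.** *$H(\mathcal C,k)$ is the least $H$ with either of the following equivalent properties.*

*(a) $P^*\le P(\nu)+H\|\theta\|\delta(\nu)$ for all $\theta$ and all estimates $\nu$.*

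*(b) For every $\theta$ there is $\lambda$ with $U(\lambda)=P^*$ and $\|\lambda\|\le H\|\theta\|$.*

Thus lower bounds on $H$ also apply to repair methods that know the energy.

Let $\hat U_\rho$ be the smoothed dual, obtained by subtracting $\rho>0$ times the entropy of every $\nu_S$ inside the minimum (7). Denote the minimizer by $\nu^\lambda$.

**Corollary 1.** *Let $R=2^{r-1}rD\max_C\|\theta_C\|_\infty$. Some maximizer of $U$ has all entries in $[-R,R]$. For every $\lambda$, the output $\mu$ of Algorithm 1 on $\nu^\lambda$ satisfies*

$$0\le P(\mu)-U(\lambda)\le\rho\,r|\mathcal K|\log k+\big(R+\|\lambda\|_\infty\big)\|\nabla\hat U_\rho(\lambda)\|_1.\tag{8}$$

For the unit squares of a grid we have $r=D=4$. The factor $R$ then depends neither on the size of the grid nor on the number of labels.

## 4. Lower Bounds

Let $\mathrm{SA}_r(N)$, $N\ge r$, consist of all $r$-subsets of $N$ nodes. Let $\mathrm{NS}_r(N)$ consist of all sets that take one node from each of $r$ classes of $N$ nodes. The first family gives the Sherali–Adams relaxation. The second gives the non-signaling boxes with $r$ parties, $N$ inputs and $k$ outputs. In this section $\mathcal C$ is either of these families.

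**Fixed Cluster Size.**

**Theorem 3.** *Let $r\ge3$ and $q\ge1$ be integers. If $N\ge5r^2q^{r-2}$ and $k\ge16^rq^{r-1}$, then*

$$1+H(\mathcal C,k)\ge\frac{q^{(r-1)(r-2)}}{22r^2}.$$

The construction hides a parity contradiction in one of $n^r$ clusters chosen at random, where $n=q^{r-2}$. All residuals are therefore $O(n^{-r})$. The labels contain pointers, and following them traces the contradiction back to only $O(n)$ faces. One of these faces must move by $\Omega(1/n)$.

Together with Theorems 1 and 2, this answers our question.

**Corollary 2.** *For fixed $r\ge3$,*

$$1+H(\mathcal C,k)=\Theta\big(\min\{N^{r-1},k^{r-2}\}\big).$$

*The supremum of $1+H$ over all families with cluster size at most $r$ and overlap at most $D$ is $\Theta(\min\{D,k^{r-2}\})$.*

For triplets the order is $\min\{D,k\}$. The independence of both labels and degree enjoyed by [14] is therefore lost at the first tightening.

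**Growing Cluster Size.** Theorem 3 says nothing when $k$ is small compared with $16^r$. A second construction covers every number of labels.

**Theorem 4.** *For all $r\ge3$, $k\ge2$ and sufficiently large $N$,*

$$1+H(\mathcal C,k)\ge\frac{k^{r-2}}{1440\,r^4}.$$

Hence, for two labels, the worst case is $2^r$ up to polynomial factors. For $r=3$ and $k\ge4$, the proof gives an estimate with residual at most $3/k$ and distance at least $1/30-3/k$ from $\mathcal L$. So even a nonlinear bound in (3) that vanishes with $\delta$ cannot be independent of both $k$ and $N$.

## 5. Conclusion

We determined the worst-case cost of restoring feasibility in cluster relaxations. With bounded overlap, a single local sweep provides a duality gap as it does in the pairwise case. Without such a bound, the cost grows like $k^{r-2}$, and so does the norm of the optimal multipliers in Lemma 2.

The lower bounds concern worst-case estimates. They do not assert that a particular solver produces such estimates, and they are not bounds on iteration counts. The constants in Corollary 2 depend on $r$, and we have not determined this dependence when the overlap is bounded.

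## 6. Proofs

### 6.1. Proof of Lemma 1

Expanding the identity as $\bigotimes_{v\in C}\big((I-J/k)+J/k\big)$ gives

$$f_C=\sum_{S\subseteq C}Q_S(f_C|_S)\otimes\mathbf u_{C\setminus S}.$$

Hence $\sigma_C=Q_Cf_C+\sum_{S\subsetneq C}Q_S\nu_S\otimes\mathbf u_{C\setminus S}$. A vector in the range of $Q_S$ sums to zero over each coordinate in $S$. For $T\subsetneq C$ it follows that

$$\sigma_C|_T=\sum_{S\subseteq T}Q_S\nu_S\otimes\mathbf u_{T\setminus S}.$$

This does not depend on $C$, and it equals one for $T=\emptyset$. Since distinct clusters intersect in a proper subset of both, the lemma follows. ∎

### 6.2. Proof of Theorem 1

**Feasibility.** Formula (5) is the identity when $C'\cap C=\emptyset$, so we may regard it as applied to every cluster. Let $\sigma_T$ be the common marginal on a face $T$ before the update. Afterwards, every cluster containing $T$ has the marginal

$$\frac{\sigma_T+h|_{C\cap T}\otimes\sigma_{T\setminus C}}{1+\|h\|_1}.$$

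Consistency is thus preserved.

For fixed $h$, the map (5) is linear, positive and mass preserving, so it is a stochastic matrix. It keeps nonnegative vectors nonnegative and does not increase $\ell_1$-norms. The visit to $C$ replaces $\sigma_C$ by $(\sigma_C+h)/(1+\|h\|_1)\ge0$. Therefore the output lies in $\mathcal L$.

**Distance.** Since $\|Q_Se\|_1\le2^{|S|}\|e\|_1$, Step 1 gives $\|\sigma_C-\nu_C\|_1\le\epsilon_C$. The negative mass of $\sigma_C$ equals $(\|\sigma_C\|_1-1)/2$, so it is at most $\epsilon_C/2$ throughout. Consequently, each matrix used during the visit to $C$ moves any probability vector by at most $2\|h\|_1\le\epsilon_C$.

Let $K$ be the product of all matrices applied to cluster $C$, and let $\sigma_C$ denote the result of Step 1. Then

$$\|\mu_C-\nu_C\|_1\le\|K(\sigma_C-\nu_C)\|_1+\|K\nu_C-\nu_C\|_1,$$

which gives (6). The right-hand side of (6) has at most $2+r(D-1)\le rD$ terms, each at most $3^r\delta(\nu)$. ∎

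### 6.3. Proof of Theorem 2

Fix $C$ and write $\delta=\delta(\nu)$.

**Trimming.** By construction $\bar\nu_C|_F\le\nu_F$, so $f_C\ge\bar\nu_C\ge0$. The removed mass satisfies

$$\tau:=\|\nu_C-\bar\nu_C\|_1\le\sum_F\big\|(\nu_C|_F-\nu_F)_+\big\|_1\le r\delta/2.$$

Each term added in Step 2 has mass $\tau$. Hence, for all $S\subsetneq C$,

$$\|\nu_S-f_C|_S\|_1\le\delta+(r+1)\tau\le r^2\delta.\tag{9}$$

**Cancellation on facets.** For a facet $F$, the difference $f_C|_F-\nu_F$ is the sum of the marginals on $F$ of the terms added for the other facets $F'$. Such a marginal is constant in the coordinate $C\setminus F'$, which lies in $F$. It is therefore annihilated by $Q_F$. Only sets with $|C\setminus S|\ge2$ remain in (4).

**Mixing.** All entries of $Q_S$ have modulus at most $(1-1/k)^{|S|}$. By (9),

$$\|\sigma_C-f_C\|_\infty\le r^2\delta\sum_{S:\,|C\setminus S|\ge2}(1-1/k)^{|S|}k^{-|C\setminus S|}\le r^2\delta\binom r2k^{-2}=\eta k^{-r}.$$

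Here the sum is the probability of at least two successes in $|C|$ independent trials of probability $1/k$, and we used the union bound.

Thus $\mu_C\ge\bar\nu_C/(1+\eta)\ge0$, and $\mu\in\mathcal L$ by Lemma 1. Both $\mu_C$ and $\nu_C$ dominate $\bar\nu_C/(1+\eta)$, whose mass is at least $1-\tau-\eta$. So

$$\|\mu_C-\nu_C\|_1\le2(\tau+\eta)\le\big(r+r^3(r-1)k^{r-2}\big)\delta\le r^4k^{r-2}\delta.\qquad∎$$

### 6.4. Proof of Lemma 2 and Corollary 1

The minimax theorem gives

$$\min_{\mu\in\mathcal L}\operatorname{dist}(\nu,\mu)=\max_{\|\theta\|\le1}\big(P^*-P(\nu)\big),\qquad\max_{\|\lambda\|\le t}U(\lambda)=\min_\nu\big(P(\nu)+t\,\delta(\nu)\big).$$

The first identity shows that (3) is equivalent to (a). The second, with $t=H\|\theta\|$, shows that (a) is equivalent to (b).

For the corollary, summing (6) over the clusters yields

$$P^*\le P(\mu)\le P(\nu)+R\sum_{C,S}\delta_{C,S}\tag{10}$$

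for every estimate $\nu$ and its repair $\mu$. By minimax, the minimum of the right-hand side over $\nu$ equals the maximum of $U$ over $\|\lambda\|_\infty\le R$. This proves the first claim.

The gradient of $\hat U_\rho$ has the blocks $\nu^\lambda_C|_S-\nu^\lambda_S$. Each entropy lies in $[0,r\log k]$, and $\hat U_\rho\le U$. Hence

$$P(\nu^\lambda)\le U(\lambda)+\rho\,r|\mathcal K|\log k-\langle\lambda,\nabla\hat U_\rho(\lambda)\rangle.$$

Together with (10), this gives (8). ∎

### 6.5. Proof of Theorem 3

Two conventions apply here and in Section 6.7. First, we may use fewer nodes and labels than are available. Surplus nodes receive a constant label. Merging surplus labels into a used label preserves feasibility, fixes our estimate, and does not increase distances.

Second, for an estimate $\nu$ and a nearest point $\mu\in\mathcal L$, we put $\Delta=\operatorname{dist}(\nu,\mu)+\delta(\nu)$. Then

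$$\|\nu_S-\mu_S\|_1\le\Delta\le(1+H)\,\delta(\nu)\quad\text{for every face }S.\tag{11}$$

We write $\mu(E)$ for the probability of an event $E$ on the nodes of one face.

We first treat $\mathrm{SA}_r(N)$, in three steps:

i) we construct an estimate with small residuals;

ii) we show that a nearby feasible point gives large total mass to certain bad sequences of labels;

iii) we charge this mass to $O(n)$ events that have probability zero under the estimate.

**A parity system.** There are $r$ *parts*, numbered cyclically $1,\dots,r$. A *window* is a sequence of consecutive parts. For each of the $r$ windows of length $r-1$, create four *checks*. A check $e$ has one bit $b_{e,p}$ for each part $p$ in its window. One check requires its bits to have odd sum, and all others require even sum.

The *block* $b_p=(b_{e,p})_e$ consists of $4(r-1)$ bits. Adding all checks shows that they cannot all hold when every block has even sum. This is a Tseitin contradiction [17], and the argument below that moves the odd block is the one used in [2].

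Let $\pi_p$ be uniform on the assignments that satisfy all checks and whose only odd block is $b_p$. Distinct parts $p,p'$ have $4(r-2)>r$ checks in common. For any such check $e$, flipping $b_{e,p}$ and $b_{e,p'}$ maps the assignments for $p$ bijectively onto those for $p'$. These sets are nonempty: setting one bit of the odd check to one and all other bits to zero gives an assignment for some part.

**Main nodes.** Let $\mathcal A=[q]^{r-2}$ be the set of *addresses*, and $n=|\mathcal A|$. There is a *main node* $(p,\alpha)$ for every part and address. Its label is either *idle* or a triple consisting of a *pointer* in $\mathcal A$, a *digit* in $[q]$, and an even block. In the second case the node is *active*.

For $\omega\in\mathcal A^r$, define digits by

$$(d_2(\omega),\dots,d_{r-1}(\omega))=\omega_1,\qquad d_1(\omega)=d_r(\omega)=1.$$

Given $\omega$ and bits $b$, the *reference label* of $(p,\omega_p)$ is $(\omega_{p+1},d_p(\omega),b_p)$, provided $b_p$ is even. All other main nodes are idle.

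**Tests and registers.** Each *test* has a window $(p_1,\dots,p_s)$ and $r-2$ nodes $g_1,\dots,g_{r-2}$ of its own, called *registers*. We write $p_j=p_1+j-1$ for all $j$. A test reads a *tag* from an active label and a *key* from a register. There are two kinds.

* Each check $e$ has a *content test* with the window of $e$, so $s=r-1$. The tag is the pair of the digit and the $e$-bit. The reference label of $g_j$ is $(\omega_{p_j},d_{p_j}(\omega),b_{e,p_j})$, and the key is the whole label.
* Each $p\in\{2,\dots,r\}$ has a *presence test*. Its window is $(1,\dots,p)$ for $p<r$ and $(2,\dots,r)$ for $p=r$. The tag is empty. The reference label of $g_j$ consists of the key $\omega_{p_j}$ and the $j$-th coordinate of $\omega_p$.

There are $5r-1$ tests and at most $5r^2n$ nodes. Each node needs at most $16^rq^{r-1}$ labels.

**The estimate.** Let $C_\omega=\{(p,\omega_p):1\le p\le r\}$. For a face $S\ne C_\omega$, choose $p$ with $(p,\omega_p)\notin S$. Let $\nu^\omega_S$ be the law of the reference labels on $S$ under $b\sim\pi_p$.

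This law does not depend on the choice of $p$. Indeed, if $p'$ also qualifies, then some common check $e$ of $p$ and $p'$ has no register in $S$, because $|S|\le r$. Flipping $b_{e,p}$ and $b_{e,p'}$ turns $\pi_p$ into $\pi_{p'}$ without changing a label in $S$.

Hence $\nu^\omega$ satisfies all marginalization constraints except those of $C_\omega$, on which we choose an arbitrary distribution. The average $\nu=n^{-r}\sum_\omega\nu^\omega$ has

$$\delta(\nu)\le2n^{-r}.\tag{12}$$

**Records.** A *record* of a test is a tuple

$$\gamma=(\alpha_1,t_1,\dots,\alpha_{s-1},t_{s-1},\alpha_s,z)$$

of addresses $\alpha_i$, tags $t_i$ and a final entry $z$. In a content test, $z$ is a pointer together with a tag. In a presence test, $z$ is the symbol idle.

Put $v_i=(p_i,\alpha_i)$. The event $E_\gamma$ states that each $v_i$ with $i<s$ is active with pointer $\alpha_{i+1}$ and tag $t_i$, and that $v_s$ agrees with $z$.

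A content record is *good* if its bits satisfy the check and, for some $\omega$, its addresses are the $\omega_{p_i}$, its digits are the $d_{p_i}(\omega)$, and its final pointer is $\omega_{p_s+1}$. All other records, including all presence records, are *bad*. For $\mu\in\mathcal L$ let

$$B=\sum_{\text{tests}}\ \sum_{\gamma\text{ bad}}\mu(E_\gamma),\qquad m=\sum_{\alpha\in\mathcal A}\mu\big((1,\alpha)\text{ is active}\big).$$

**Bad records are unavoidable.** We show that

$$m\le4B.\tag{13}$$

Let $M_p^\omega$ be the event that $(p,\omega_p)$ is active with pointer $\omega_{p+1}$ and digit $d_p(\omega)$.

Start at an active node of part 1 and follow pointers until an idle node is met or $r-1$ nodes have been read. By repeated marginalization, $m$ equals the total mass of the records of the presence tests $2,\dots,r-1$ and of one content test with window $(1,\dots,r-1)$. Each good record of the latter determines $\omega$. Those with the same $\omega$ are disjoint subevents of $M_1^\omega\cap\dots\cap M_{r-1}^\omega$. Thus

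$$m\le B+\sum_\omega\mu\big(M_1^\omega\cap\dots\cap M_{r-1}^\omega\big).\tag{14}$$

On the cluster $C_\omega$, the event in (14) implies one of the following.

(a) $M_2^\omega,\dots,M_{r-1}^\omega$ hold and $(r,\omega_r)$ is idle.

(b) $M_2^\omega,\dots,M_{r-1}^\omega$ hold, $(r,\omega_r)$ is active, and $M_r^\omega$ fails.

(c) For some check $e$, the events $M_p^\omega$ hold throughout its window and the bits violate $e$.

Indeed, if $M_r^\omega$ holds as well, then all $r$ nodes carry even blocks, so some check fails.

Each case contributes at most $B$ when summed over $\omega$. In (a), fix $\omega_2,\dots,\omega_r$. The events for different $\omega_1$ are disjoint, because the digits spell $\omega_1$. They all lie in the event of the presence record with addresses $\omega_2,\dots,\omega_r$.

The event (b) is a union of record events of a fixed content test with window $(2,\dots,r)$. Each such record determines $\omega$ through its addresses and digits, and it is bad because $M_r^\omega$ fails.

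For a given $e$, the event (c) is a union of events of bad records of its content test. Each of these determines $\omega$ through its addresses and final pointer. This proves (13).

**Charging bad records to few faces.** Fix a test. For every main node $v$ in the parts of its window, we construct an event $Z_v$ on $v$ and the registers, with probability zero under $\nu$, such that

$$\sum_{\gamma\text{ bad}}\mu(E_\gamma)\le\sum_v\mu(Z_v).\tag{15}$$

For $0\le j<s$, obtain $E_\gamma^j$ from $E_\gamma$ by replacing, for each $i\le j$, the condition on $v_i$ by the condition that $g_i$ has key $(\alpha_i,t_i)$. In a presence test, $E_\gamma^{s-1}$ also requires that the second entries of the $r-2$ registers spell $\alpha_s$.

The events $E_\gamma^{j-1}$ and $E_\gamma^j$ together involve the $s+1\le r$ nodes $g_1,\dots,g_j,v_j,\dots,v_s$. The exception is the last step of a presence test, where they involve the $r$ nodes $g_1,\dots,g_{r-2},v_{s-1},v_s$. In both cases they lie on one face, so

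$$\mu(E_\gamma)\le\mu(E_\gamma^{s-1})+\sum_{j=1}^{s-1}\mu\big(E_\gamma^{j-1}\setminus E_\gamma^j\big).\tag{16}$$

Fix $j<s$ and $v_j$, and sum $\mu(E_\gamma^{j-1}\setminus E_\gamma^j)$ over all records with this $v_j$. First sum over $z$. The conditions on $v_s$ are mutually exclusive, so dropping them gives an upper bound. Next, for $i=s-1,\dots,j+1$, sum over $(t_i,\alpha_{i+1})$. At that stage these entries occur only in the condition on $v_i$, which can be dropped in the same way.

The remaining events concern $v_j$ and the registers. They are indexed by $(\alpha_i,t_i)_{i<j}$, $t_j$ and $\alpha_{j+1}$. All these entries can be read from the labels, so the events are disjoint. Let $Z_{v_j}$ be their union. On this event $v_j$ is active, and the registers contradict its address, its tag or its pointer. This never happens for reference labels.

Finally, fix $v_s$. The events $E_\gamma^{s-1}$ of the bad records ending at $v_s$ are disjoint, and we let $Z_{v_s}$ be their union. For reference labels in a content test, an active $v_s$ and the registers always form a good record. In a presence test, the node whose address is spelled by the registers is never idle. Hence $Z_{v_s}$ also has probability zero under $\nu$. Summing (16) over the bad records proves (15).

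**Comparing the two points.** Over all tests there are at most $5r^2n$ events $Z_v$. By (11), each has $\mu$-probability at most $\Delta/2$. Under $\nu$, each main node is active with probability $1/n$. Thus (13) and (15) give

$$1-n\Delta/2\le m\le4B\le10r^2n\Delta.$$

So $\Delta\ge1/(11r^2n)$. With (11) and (12), we obtain $1+H\ge n^{r-1}/(22r^2)$, as claimed.

**Non-signaling boxes.** Put the main nodes of part $p$ into class $p$. Put register $g_j$ into class $p_j-1$ if $j<s$, and into class $p_j+1$ otherwise. Every face used in (13)–(16) then has at most one node per class. The same proof therefore applies to $\mathrm{NS}_r(N)$. ∎

### 6.6. Proof of Corollary 2

Both families have overlap at most $N^{r-1}$, so all upper bounds follow from Theorems 1 and 2.

If no $q$ satisfies the hypotheses of Theorem 3, then $\min\{N^{r-1},k^{r-2}\}$ is bounded in terms of $r$, and $1+H\ge1$ suffices. Otherwise take the largest such $q$. Since $2q$ fails the hypotheses, $\min\{N^{r-1},k^{r-2}\}=O(q^{(r-1)(r-2)})$, and Theorem 3 gives the lower bound.

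For given $D$, use $\mathrm{SA}_r(N)$ with the largest $N$ such that $\binom{N-1}{r-1}\le D$. Then $D<\binom N{r-1}\le N^{r-1}$. ∎

### 6.7. Proof of Theorem 4

We construct a set of indices and a graph with one sign pattern per index. We then combine them into an estimate and bound its distance from $\mathcal L$.

**Indices.** Partition $[k]$ into at most three groups, each of size at most $k/2$. The *pattern* of $z\in[k]^{r-3}$ is the vector of groups of its coordinates. A Hamming ball of radius four contains at most $(2r)^4$ patterns. Greedy coloring with $(2r)^4$ colors therefore keeps distinct patterns of equal color at distance at least five. Let $W$ be the set of all $z$ whose pattern has the most frequent color, so that $|W|\ge k^{r-3}/(2r)^4$.

Consider a subcube with $j$ free coordinates and a pattern of $W$ occurring in it. Since each group has size at most $k/2$, the points of the subcube within pattern distance two of it are at least $1+j+\binom j2$ times as numerous as those having that pattern. These neighborhoods are disjoint. Hence the density of $W$ in the subcube is at most

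$$\Big(1+j+\binom j2\Big)^{-1}.\tag{17}$$

Put $\ell=\lfloor k/2\rfloor$, $\mathcal I=W\times[\ell]$ and $w=1/(\ell k^{r-3})$. We prove $1+H\ge|\mathcal I|/30$, which implies the theorem because $\ell\ge k/3$. We may assume $|\mathcal I|\ge2$.

**A signed graph.** Let $t_0,t_1,t_2$ be the nonzero vectors of $\mathbb F_2^2$. For $x\in\mathbb Z_3^{\mathcal I}$ put $t_x=\bigotimes_it_{x_i}$. The nodes of the graph form three copies of $(\mathbb F_2^2)^{\otimes\mathcal I}$. Two nodes in different copies are joined by an edge of *type* $x$ if their sum is $t_x$. Call the edge set $\mathcal E$.

If $x$ and $x'$ differ in at least two coordinates, then $t_x+t_{x'}$ has matrix rank two when one of these coordinates is split from the rest. It is then not of the form $t_{x''}$. Hence the three types of a triangle agree outside one coordinate, its *direction*, and take all three values there. Each edge lies in exactly two triangles of each direction.

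For $i\in\mathcal I$, give an edge $uv$ of type $x$ the sign $\xi^i_{uv}=-1$ if $\sum_{l\ne i}x_l\ne0$ in $\mathbb Z_3$, and $+1$ otherwise. The set $\mathcal E_i$ of negative edges has size $\frac23|\mathcal E|$.

Call a triangle *$i$-frustrated* if these signs have product $-1$. A triangle of direction other than $i$ has exactly two negative edges, and one of direction $i$ has three equal signs. So a triangle is frustrated for at most one $i$. The $i$-frustrated triangles cover each edge of $\mathcal E_i$ twice and no other edge.

**The estimate.** Add $r-3$ *selector* nodes with labels $z\in[k]^{r-3}$. A graph node $v$ has a label $(y_v,\beta_v)\in[\ell]\times\{\pm1\}$. Under the base distribution, $z$ is uniform, all $y_v$ equal one uniform value $y$, and the $\beta_v$ are uniform, all independently. Let $\sigma$ be the signed measure whose density with respect to this distribution is

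$$1+\frac25\sum_{i\in\mathcal I}\mathbf 1[(z,y)=i]\sum_{uv\in\mathcal E}\xi^i_{uv}\beta_u\beta_v.$$

In its marginal on a face $S$, only edges inside $S$ survive, and their coefficients are averaged over the selectors outside $S$.

Suppose $S$ misses $j\ge1$ selectors. It then contains at most $j+3$ graph nodes. These span at most five edges when $j=1$, since the graph is tripartite, and at most $\binom{j+3}2$ edges in general. We have $\frac25\cdot5=2$, and

$$\frac25\binom{j+3}2\le1+j+\binom j2\qquad(j\ge2).$$

By (17), $\sigma|_S\ge0$.

If $S$ contains all selectors, it has at most three graph nodes. The density can be negative only if three edge terms all equal $-1$. This requires an $i$-frustrated triangle and $(z,y)=i$, an event of base probability $w$.

On such a cluster, replace the density by one on this event. The sum of the three edge terms has conditional mean zero and mean modulus $3/2$. The replacement therefore preserves total mass and changes the marginal by $3w/5$ in $\ell_1$. Keeping all other marginals gives an estimate $\nu$ with $\delta(\nu)\le w$.

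**Distance from the polytope.** For $i=(z',y')\in\mathcal I$, put $X_v=\beta_v\mathbf 1[y_v=y']$ and

$$\phi^i_{uv}=\mathbf 1[z=z']\Big(\xi^i_{uv}X_uX_v-\tfrac13\max\{|X_u|,|X_v|\}\Big).$$

On an $i$-frustrated triangle, the three functions $\phi^i_{uv}$ have nonpositive sum at every labeling. Indeed, if at least two of the $X$'s are nonzero, the products sum to at most one and the subtracted terms sum to one. Otherwise all products vanish. Summing over the $i$-frustrated triangles gives

$$\sum_{uv\in\mathcal E_i}\langle\phi^i_{uv},\mu\rangle\le0\qquad(\mu\in\mathcal L).$$

Here each function is evaluated on the face formed by $u$, $v$ and the selectors. Under $\nu$, each term equals $w(\frac25-\frac13)=w/15$.

For a fixed edge, the function $\sum_{i:\,uv\in\mathcal E_i}\phi^i_{uv}$ has modulus at most $4/3$. This is because at most one index contributes when $y_u=y_v$, and otherwise at most two contribute $-1/3$ each. Summing over all indices and edges and using (11),

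$$\frac43|\mathcal E|\,\Delta\ge\frac23|\mathcal E|\,|\mathcal I|\,\frac w{15}.$$

Thus $(1+H)w\ge\Delta\ge|\mathcal I|w/30$.

The faces used in this bound take at most one node from each of the three copies. Giving each selector a class of its own therefore proves the bound for $\mathrm{NS}_r(N)$ as well. ∎
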